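# Non-negative stochastic weights in HG: which Perceptron learners settle on a grammar

Claude

*Autonomous unpublished manuscript*

## abstract

The truncated Perceptron keeps the current weights of Harmonic Grammar (HG) non-negative. Its stochastic implementation, however, evaluates the data with perturbed weights, which can still be negative. This paper asks whether the learner settles on a grammar once those weights are made non-negative as well. The noise is gaussian, and the data are sampled independently from a finite consistent training set with no harmonically bounded losers. If negative stochastic weights are tolerated, the learner almost surely settles on an explicit grammar. If they are clipped, reflected or resampled, it need not. On one set of seven data, it almost surely reverses its verdict on an unseen comparison infinitely often, and the same can happen with binary constraints. One-sided noise is shown to secure both non-negativity and an explicit limit.

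## 1 introduction

HG requires its constraint weights to be non-negative, and the Perceptron reweighing rule does not respect this requirement. Magri (2015) therefore analyzes the *truncated* Perceptron, which withholds any demotion that would make a weight negative.¹ He shows that the convergence guarantees of the original Perceptron carry over to it. These include the guarantee of Boersma and Pater (2016) for the *stochastic* implementation with bounded noise, in which each piece of data is evaluated with a random perturbation of the current weights.

Truncation protects the current weights, but not the perturbed weights which actually select the winner. The obvious remedy is to truncate these too. Such *clipping* has been studied in models of variation (Flemming 2021; Hayes and Kaplan 2023). I know of no analysis of its effect on the outcome of learning. The question of this paper is thus the following: if non-negativity is enforced on both sets of weights, does the learner still settle on a grammar?

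The noise used in practice is gaussian, so errors never cease altogether. I therefore say that a learner *settles* if its weight vector converges in direction. Section 2 fixes the assumptions and shows that all the learners considered end up consistent with the training data. What is at stake is how they generalize.

Section 3 shows that the learner settles when negative stochastic weights are tolerated. Its weights after $T$ iterations are determined up to a bounded term. When the data have equal norms, so is its number of errors, which gives the exact price of truncation. The learner also settles when the *noise* is replaced by its absolute value, which keeps all weights non-negative.

Section 4 contains the main result. Clipping, and every other repair in a broad class, can destroy convergence. A repaired learner can be made to carry out fictitious play in any symmetric game with integer payoffs, and it inherits the cycles of that process.

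¹ Perceptron rules which preserve the signs of the weights go back at least to Amit, Wong, and Campbell (1989).

## 2 the gaussian hg learners

This section defines the learners and states what they have in common.

### 2.1 Training data and reweighing rules

There are $n$ constraints. A piece of data compares a winner with a loser. It is represented by an *elementary weighting condition* (EWC), the integer vector $a$ whose entry $a_k$ is the number of violations of the $k$th constraint by the loser minus the number by the winner. The training set $A$ is assumed throughout to satisfy (1).

(1) a. $A$ is finite, and some $u\ge0$ satisfies $\langle u,a\rangle\ge1$ for all $a\in A$.

&emsp; b. Every $a\in A$ has a negative entry.

Condition (1a) is consistency with an HG grammar. Condition (1b) says that no loser is harmonically bounded by its winner. The *radius* of $A$ is $\rho=\max_{a\in A}\|a\|$.

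The learner starts from arbitrary non-negative weights. At each iteration it receives an EWC $a$, drawn independently with a fixed probability $p_a>0$. It then draws *stochastic weights* $\tilde\theta$ from a distribution which depends only on its current weights $\theta$. It makes an *error* if $\langle\tilde\theta,a\rangle\le0$, and only then updates $\theta$.

The *original* Perceptron replaces $\theta$ with $\theta+a$. The *truncated* Perceptron does the same, except that a weight which would become negative is left unchanged. Everything below also holds if that weight is reset to zero instead.

### 2.2 The problem of negative stochastic weights

Let $\varepsilon$ have independent gaussian components with mean zero and variance $\sigma^2>0$. I compare three ways of obtaining the stochastic weights.

(2) a. *Plain noise:* $\tilde\theta=\theta+\varepsilon$.

&emsp; b. *Repaired noise:* $\tilde\theta$ is any non-negative random vector which satisfies (3).

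&emsp; c. *One-sided noise:* $\tilde\theta_k=\theta_k+|\varepsilon_k|$ for each $k$.

Plain noise is the standard implementation, and it violates non-negativity. A repair is only asked not to discard licit outcomes and not to amplify the noise.

(3) a. $\Pr(\tilde\theta\in S)\ge\Pr(\theta+\varepsilon\in S)$ for every measurable set $S$ of non-negative vectors.

&emsp; b. $\Pr(\|\tilde\theta-\theta\|\ge t)\le\kappa\Pr(\|\varepsilon\|\ge t)$ for all $t$, with $\kappa$ independent of $\theta$.

Three repairs satisfy (3) with $\kappa=1$: replacing a negative value $\theta_k+\varepsilon_k$ with zero (clipping), with its absolute value (reflection), or with $\theta_k$. Resampling until all weights are non-negative satisfies (3) with $\kappa=2^n$.

The *gaussian learners* are the truncated Perceptron with any noise in (2), together with the original Perceptron with plain noise.

### 2.3 The training data are always learned

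Write $\theta(T)$ for the weights and $N(T)$ for the number of errors after $T$ iterations. The constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the run, but not on time.

**Theorem 1** *For every gaussian learner and every training set satisfying (1), almost surely both $N(T)$ and $\min_{a\in A}\langle\theta(T),a\rangle$ are $\Theta(\sqrt{\log T})$. In particular, the current weights are consistent with all the training data from some iteration on.*

The proofs of all the theorems rest on one observation. Errors become rare, and a rare error is produced by nearly the smallest perturbation able to produce one. So the learner eventually errs only on those EWCs whose failure is nearest to its current weights, however frequent the other EWCs are. The three noises differ in how that distance is measured.

## 3 plain and one-sided noise settle

This section determines the long-run weights for the noises (2a) and (2c).

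### 3.1 The limit grammar

For plain noise, let $\ell(a)=\|a\|$. For one-sided noise, let $\ell(a)$ be the norm of the vector formed by the negative entries of $a$. Let $w$ be the unique vector of smallest norm which satisfies (4).

(4) $\langle w,a\rangle\ge\ell(a)$ for all $a\in A$; for the truncated Perceptron, also $w\ge0$.

**Theorem 2** *Consider a gaussian learner with plain or one-sided noise and a training set satisfying (1). Let $a_0,a_1,\dots$ be the EWCs on which it errs. Almost surely,*

(5) $\displaystyle\theta(T)=\sigma\sqrt{2\log T}\;w+O(1),\qquad\sum_{m<N(T)}\ell(a_m)=\sigma\sqrt{2\log T}\;\|w\|^2+O(1).$

The learner thus settles on the grammar $w$, which depends neither on the initial weights, nor on the frequencies of the data, nor on $\sigma$. In particular, the truncated Perceptron with one-sided noise settles without ever using a negative weight.

Convergence in direction has close precedents. Repeatedly updating on the worst-classified example is the MinOver algorithm of Krauth and Mézard (1987), which approaches the maximum margin. Gradient descent approaches it too, for losses with exponential or lighter tails (Soudry et al. 2018; Nacson, Lee, et al. 2019). Nacson, Srebro, and Soudry (2019) obtain an expansion with bounded remainder for stochastic gradient descent, for exponential tails and almost all datasets.

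In those gradient methods the updates shrink to zero. Here they keep their full size and are truncated. Furthermore, (5) holds for every training set satisfying (1), including the degenerate ones to which small integer entries easily give rise. The proof uses the Perceptron cycling theorem, in the way Gelfand et al. (2010) use it for herding.

### 3.2 The price of truncation

The *margin* $\mu$ of $A$ is the maximum of $\min_{a\in A}\langle v,a\rangle$ over unit vectors $v$. Let $\mu_+$ be the same maximum over non-negative unit vectors.

**Corollary** *With plain noise, the truncated Perceptron almost surely satisfies*

(6) $\displaystyle N(T)\le\frac{\rho\,\sigma\sqrt{2\log T}}{\mu_+^2}+O(1),$

*with equality if all EWCs have the same norm. The same holds for the original Perceptron with $\mu$ in place of $\mu_+$. For EWCs of equal norm, the ratio between the two numbers of errors thus tends almost surely to $(\mu/\mu_+)^2$.*

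Magri (2015) measures the price of non-negativity through another quantity, the margin of $A$ extended with the standard unit vectors (his *dummy data*). That margin is at most $\mu_+$, and it can overstate the price. For $A=\{(1,-1)\}$, it equals $1/\sqrt5$, while $\mu_+=1$ and $\mu=\sqrt2$. His bounds for the two rules then differ by a factor of 10, whereas the actual ratio tends to 2.

## 4 repaired noise need not settle

This section shows that Theorem 2 has no analogue for any of the repairs (2b).

### 4.1 A concrete example

Consider the seven EWCs in (7).

(7)

| | $G$ | $P$ | $X_1$ | $X_1'$ | $X_2$ | $X_2'$ | $X_3$ | $X_3'$ |
|---|---|---|---|---|---|---|---|---|
| filler | 2 | −1 | 0 | 0 | 0 | 0 | 0 | 0 |
| pair 1 | 1 | 42 | −1 | 7 | 4 | 4 | 1 | 1 |
| | 1 | 42 | 7 | −1 | 4 | 4 | 1 | 1 |
| pair 2 | 1 | 42 | 1 | 1 | −1 | 7 | 4 | 4 |
| | 1 | 42 | 1 | 1 | 7 | −1 | 4 | 4 |
| pair 3 | 1 | 42 | 4 | 4 | 1 | 1 | −1 | 7 |
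| | 1 | 42 | 4 | 4 | 1 | 1 | 7 | −1 |

This training set looks harmless, since $G$ prefers every winner. Moreover, all eight weights turn out to grow without bound, so the probability that an iteration needs a repair tends to zero. But the learner moves only on its errors, and the errors come from exactly those rare perturbations which reach the boundary.

Take one of the six paired EWCs. With plain noise, the cheapest way to fail on it lowers each winner-preferring weight in proportion to its entry, below zero if need be. With repaired noise, the weights stop at zero. The cheapest failure then silences all the winner-preferring constraints except $G$, and lets the single loser-preferring constraint tie with $G$. Its cost does not depend on whether an entry is 1, 4 or 7. The update does depend on that. These entries can therefore steer the weights without being felt in the choice of the next error.

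The filler and the constraint $P$ keep the learner in this regime. Among the paired EWCs, it always errs on one whose loser-preferring constraint is heaviest. An error on pair $i$ raises the mean weight of that pair by 3, that of the next pair by 4, and that of the previous pair by 1. Each pair thus helps its successor to overtake it, as in rock-paper-scissors.

### 4.2 The learner carries out fictitious play

Let $B$ be an $r\times r$ matrix, where $B_{ki}$ is the payoff of strategy $k$ against strategy $i$. In *fictitious play* (Brown 1951), each move is a strategy with the largest total payoff against all previous moves. Adding a constant to $B$ does not affect this process, so integer payoffs can be assumed positive.

Let $h$ be the largest of the numbers $B_{ki}$ and $2B_{ii}+1$. The training set $A_B$ has the constraints $G,P,X_1,X_1',\dots,X_r,X_r'$ and the EWCs in (8).

(8) a. The *filler* has entry $2$ on $G$, entry $-1$ on $P$, and zeros elsewhere.

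&emsp; b. The two EWCs of *pair* $i$ have entry $1$ on $G$, entry $2rh$ on $P$, and entry $B_{ki}$ on both $X_k$ and $X_k'$ for $k\ne i$. On $(X_i,X_i')$, one of them has the entries $(-1,\,2B_{ii}+1)$ and the other has $(2B_{ii}+1,\,-1)$.

This set satisfies (1). Let $M_i$ count the errors made so far on pair $i$, and let $\Pi_k=\sum_iB_{ki}M_i$.

**Theorem 3** *Let $r\ge2$ and let $B$ have positive integer entries. Train the truncated Perceptron with any repaired noise on $A_B$. Almost surely:*

*a. all weights tend to infinity, and the proportion of errors which fall on the pairs is eventually bounded away from zero;*

*b. the weights of $X_k$ and $X_k'$ equal $\Pi_k+O(1)$ for every $k$;*

*c. whenever the learner errs on pair $i$, $\Pi_i\ge\max_k\Pi_k-O(1)$.*

The errors on the pairs thus follow fictitious play up to a bounded tolerance, and the weights record the payoffs.

### 4.3 A verdict which never stabilizes

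Fictitious play can cycle forever (Shapley 1964). It does so in rock-paper-scissors when a loss outweighs a win (Gaunersdorfer and Hofbauer 1995). The set (7) is $A_B$ for such a game. Let the *test EWC* $c$ have entry $+1$ on $X_1$, entry $-1$ on $X_2$, and zeros elsewhere. It stands for an unseen form on which only these two constraints conflict.

**Theorem 4** *Train the truncated Perceptron with any repaired noise on (7), with any non-negative initial weights, any positive frequencies and any $\sigma>0$. Almost surely,*

(9) $\displaystyle\liminf_{T\to\infty}\frac{\langle\theta(T),c\rangle}{\|\theta(T)\|}<0<\limsup_{T\to\infty}\frac{\langle\theta(T),c\rangle}{\|\theta(T)\|}.$

*The probability that the stochastic weights at time $T$ satisfy $c$ has lower limit 0 and upper limit 1. The same conclusions hold for a set of nineteen EWCs satisfying (1) whose entries are all in $\{-1,0,1\}$, with a test EWC of the same form.*

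The last statement shows that the failure also arises with binary constraints, although my construction uses a very large number of them.

## 5 conclusions

Under the assumptions of Section 2, the way in which the stochastic weights are kept non-negative decides whether the truncated Perceptron is guaranteed to settle. Clipping, reflection and resampling preserve the learning of the training data (Theorem 1), but they can leave the generalization to new forms oscillating forever (Theorems 3 and 4). One-sided noise respects non-negativity and always settles on the grammar (4) (Theorem 2).

These results are asymptotic. The $m$th error occurs only after $e^{\Theta(m^2)}$ iterations, so Theorem 4 does not predict visible oscillations in simulations of ordinary length. It shows that no constraint-independent guarantee of settling exists for repaired noise. Whether one-sided noise fits attested patterns of variation as well as the other noises is an empirical question which I leave open.

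## A appendices

### A.1 Updates and distances

Let $\theta_m$ be the weights after $m$ errors, $a_m$ the EWC of the next error, and $\tau_m$ the number of iterations this error takes to occur. Write $t^+=\max(t,0)$, componentwise for vectors, and let $e_k$ be the $k$th standard unit vector.

An update has the form $\theta_{m+1}=\theta_m+a_m+z_m$, where $z_m\ge0$ is the correction due to truncation. Its $k$th component is at most $|a_{m,k}|$, and it is non-zero only if $0\le\theta_{m,k}<|a_{m,k}|$. Hence:

(10) $\|\theta_{m+1}-\theta_m\|\le\rho,\qquad0\le\langle\theta_m,z_m\rangle\le\rho^2,\qquad\langle u,\theta_{m+1}-\theta_m\rangle\ge1.$

Each weight differs by an integer from zero or from its initial value. So the increments $a_m+z_m$ range over a finite set. For the same reason, there is a $\delta>0$ such that any two unequal weights differ by at least $\delta$.

Let $K_a=\{v\ge0:\langle v,a\rangle\le0\}$. By (1b), this convex cone has non-empty interior. The stochastic weights which yield an error on $a$ range over a closed set $E_a$, namely:

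- the half-space $\{v:\langle v,a\rangle\le0\}$ for plain noise;
- the cone $K_a$ for repaired noise;
- the set $\{v\ge\theta:\langle v,a\rangle\le0\}$ for one-sided noise.

In all cases $E_a+K_a\subseteq E_a$. Let $d_a(\theta)$ be the distance from $\theta$ to $E_a$, and let $d(\theta)=\min_ad_a(\theta)$. Then:

(11) $\langle\theta,a\rangle^+/\rho\le d_a(\theta)\le\langle\theta,a\rangle^+.$

The first inequality holds because $E_a$ lies in the half-space. For the second, add $\langle\theta,a\rangle^+$ to a weight on which $a$ is negative. For plain and one-sided noise, the Cauchy–Schwarz inequality gives the exact value $d_a(\theta)=\langle\theta,a\rangle^+/\ell(a)$.

### A.2 Errors fall on the nearest EWCs

**Lemma 1** *Almost surely there are infinitely many errors, and*

(12) a. $d_{a_m}(\theta_m)^2\le d(\theta_m)^2+O(\log m)$;

&emsp;&ensp; b. $2\sigma^2\log\tau_m=d(\theta_m)^2+O(\log m)$.

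*Proof.* Let $\pi_a=\Pr(\langle\tilde\theta,a\rangle\le0)$ and $d_a=d_a(\theta)$. All three noises satisfy (3b). The tail bound for $\|\varepsilon\|$ thus gives $\pi_a\le C(1+d_a)^ne^{-d_a^2/2\sigma^2}$, with $C$ independent of $\theta$.

For a lower bound, fix a ball $\Omega\subseteq K_a$, and let $v$ be the point of $E_a$ nearest to $\theta$. The ball $v+\Omega/(1+d_a)$ lies in $E_a$. Its points have squared distance at most $d_a^2+C'$ from $\theta$, where $C'$ depends only on $\Omega$. For each noise, $\tilde\theta$ falls in this ball at least as often as $\theta+\varepsilon$ does. So $\pi_a\ge C''(1+d_a)^{-n}e^{-d_a^2/2\sigma^2}$ for a constant $C''>0$.

In particular, $\pi_a>0$ and errors never cease. By (10) and (11), $d_a(\theta_m)=O(m)$. Therefore $2\sigma^2\log\pi_a=-d_a(\theta_m)^2+O(\log m)$ at $\theta_m$, with deterministic constants.

Let $\pi=\sum_ap_a\pi_a$. Given the past, $a_m=a$ with probability $p_a\pi_a/\pi$. This probability is at most $m^{-2}$ whenever $d_a(\theta_m)^2-d(\theta_m)^2$ exceeds a large enough multiple of $\log m$. The waiting time $\tau_m$ is geometric with parameter $\pi$. It thus lies outside $[m^{-2}/\pi,\;m^2/\pi]$ with probability at most $2m^{-2}$. The Borel–Cantelli lemma yields both claims. ∎

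From now on, I fix a run on which Lemma 1 holds.

### A.3 Proof of Theorem 1

Let $\gamma(\theta)=\min_a\langle\theta,a\rangle$. From (10), (11) and (12a):

(13) a. $\gamma(\theta_m)\le\langle\theta_m,a_m\rangle\le\rho\,\gamma(\theta_m)^++o(m)$;

&emsp;&ensp; b. $\|\theta_{m+1}\|^2-\|\theta_m\|^2=2\langle\theta_m,a_m\rangle+O(1)$.

I claim that $\liminf\gamma(\theta_m)/m>0$. Suppose not, and choose $m_i\to\infty$ along which this ratio has a non-positive limit. By (10), a subsequence of the paths $s\mapsto\theta_{\lfloor sm_i\rfloor}/m_i$ converges uniformly on $[0,1]$ to a continuous path $\xi$. It satisfies $\xi(0)=0$ and $\gamma(\xi(1))\le0$, and $\langle u,\xi(s)\rangle$ is strictly increasing.

If $\gamma(\xi(s))\le0$ for all $s$, summing (13b) gives $\|\theta_{m_i}\|^2=o(m_i^2)$. Then $\xi(1)=0$, which is impossible. So $\gamma(\xi(s))$ is positive somewhere. Let $s_*$ be its first zero after that point, and let $y=\xi(s_*)$. Choose $s_0<s_*$ so close to $s_*$ that the following hold throughout $[s_0,s_*]$:

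- $\gamma(\xi(s))\ge0$;
- $\langle\xi(s),a\rangle>\rho\,\gamma(\xi(s))$ for every $a$ with $\langle y,a\rangle>0$;
- $\xi_k(s)>0$ for every $k$ with $y_k>0$.

Take $i$ large and $\lfloor s_0m_i\rfloor\le m<\lfloor s_*m_i\rfloor$. The second condition and (13a) force $\langle y,a_m\rangle=0$. The third forces $\langle y,z_m\rangle=0$, because only bounded weights are truncated. Summing over $m$ shows that $y-\xi(s_0)$ is orthogonal to $y$, so that

$$\|\xi(s_0)\|^2=\|y\|^2+\|y-\xi(s_0)\|^2.$$

On the other hand, the first condition and (13) give $\|y\|\ge\|\xi(s_0)\|$. Hence $\xi(s_0)=y$, contrary to the strict increase of $\langle u,\xi(s)\rangle$. This proves the claim.

Thus $\gamma(\theta_m)$ and $d(\theta_m)$ are $\Theta(m)$. By (12b), the time $T_m=\tau_0+\dots+\tau_{m-1}$ of the $m$th error satisfies $\log T_m=\Theta(m^2)$. The theorem follows. ∎

### A.4 Proof of Theorem 2 and its corollary

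I use the following result of Block and Levin (1970).

**Perceptron cycling theorem** *If the increments $f_m=y_{m+1}-y_m$ of a sequence of vectors belong to a finite set and $\langle y_m,f_m\rangle\le0$ for all $m$, then the sequence is bounded.*

The conclusion still holds if only $\langle y_m,f_m\rangle\le\lambda^2$ for a constant $\lambda$. To see this, add a coordinate and apply the theorem to the sequence $(y_m,0),(y_m,\lambda),(y_{m+1},0),\dots$

The optimality conditions for (4) give $w=\sum_a\alpha_aa+\sum_k\beta_ke_k$ with non-negative coefficients. Here $\alpha_a>0$ only if $\langle w,a\rangle=\ell(a)$, and $\beta_k>0$ only if $w_k=0$. For the original Perceptron, all $\beta_k$ are zero. In either case $\|w\|^2=\sum_a\alpha_a\ell(a)$.

Write $\theta_m=s_mw+y_m$ with $y_m$ orthogonal to $w$. Take $m$ large, so that $d_a(\theta_m)=\langle\theta_m,a\rangle/\ell(a)>0$ for all $a$. Then

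$$s_m\|w\|^2=\langle\theta_m,w\rangle\ge\sum_a\alpha_a\langle\theta_m,a\rangle\ge d(\theta_m)\|w\|^2.$$

So $s_m\ge d(\theta_m)=\Theta(m)$, and (12a) yields

(14) $\langle\theta_m,a_m\rangle\le(s_m+1)\,\ell(a_m).$

Since $\langle w,a_m\rangle\ge\ell(a_m)$, it follows that $\langle y_m,a_m\rangle\le\ell(a_m)\le\rho$. Since $\langle w,z_m\rangle\ge0$, (10) gives $\langle y_m,z_m\rangle\le\rho^2$. The increment $f_m$ of $y_m$ is the projection of $a_m+z_m$ orthogonally to $w$. It thus ranges over a finite set and satisfies $\langle y_m,f_m\rangle\le\rho+\rho^2$. By the cycling theorem, $y_m$ is bounded.

As $\min_a\langle w,a\rangle/\ell(a)=1$, we obtain $d(\theta_m)=s_m+O(1)$. By (12b), $2\sigma^2\log\tau_m=s_m^2+O(m)$. The sequence $s_m$ increases with bounded steps, and $\tau_{m-1}\le T_m\le m\max_{j<m}\tau_j$. Hence $2\sigma^2\log T_m=s_m^2+O(m)$, that is,

$$\sigma\sqrt{2\log T_m}=s_m+O(1).$$

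Since $\theta(T)=\theta_m$ for $T_m\le T<T_{m+1}$, the first half of (5) follows.

Because $y_m$ is bounded, (14) eventually forces $\langle w,a_m\rangle=\ell(a_m)$. Likewise, truncation eventually affects only weights with $w_k=0$. From then on, $s_{m+1}-s_m=\ell(a_m)/\|w\|^2$. Summing gives the second half of (5).

For the corollary, let $v$ be a unit vector which attains $\mu_+$. The vector $\rho v/\mu_+$ satisfies (4), so $\|w\|\le\rho/\mu_+$. Each error raises $\langle v,\theta\rangle$ by at least $\mu_+$. Hence $N(T)\le\|\theta(T)\|/\mu_++O(1)$, and (5) gives (6). If all EWCs have norm $\rho$, then $\|w\|=\rho/\mu_+$, and the second half of (5) gives equality. The argument for the original Perceptron is the same. ∎

### A.5 Proof of Theorem 3

For repaired noise, distances can be computed with two facts.

(15) a. If $b\le a$ componentwise and $b\neq0$, then $d_a(\theta)\ge\langle\theta,b\rangle/\|b\|$.

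&emsp;&ensp; b. If $t\ge0$ and $v=(\theta-ta)^+$ satisfies $\langle v,a\rangle=0$, then $d_a(\theta)=\|v-\theta\|$.

Fact (15a) holds because $\langle v',b\rangle\le0$ on $K_a$. Fact (15b) holds because $v$ minimizes $\|v'-\theta\|^2+2t\langle v',a\rangle$ over $v'\ge0$, and the second term is non-positive on $K_a$.

Let $g$ and $q$ be the weights of $G$ and $P$. Let $j$ and $l$ range over the $2r$ constraints $X_i,X_i'$, with weights $x_j$ and maximum weight $x_*$. Write $d_j$ for the distance associated with the paired EWC whose entry $-1$ is on $j$. Write $d_f$ for the distance associated with the filler. By (15b), $d_f=(2g-q)^+/\sqrt5$.

Among the first $m$ errors, let $M$ fall on the pairs and $F$ on the filler. Then $g\ge M+2F\ge m$ and $q\ge2rhM-F$. Since $x_*\le hM+O(1)$,

(16) $\displaystyle x_*\le\frac{q+g/2}{2r}+O(1).$

Applying (15a) with $b=e_G+e_P-e_j$ gives (17a). For (17b), consider the point of the error cone which gives $G$ and $j$ the weight $(g+x_j)/2$ and all other constraints the weight zero.

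(17) a. $d_j\ge(g+q-x_j)/\sqrt3$;

&emsp;&ensp; b. $d_j^2\le\tfrac12(g-x_j)^2+q^2+\sum_{l\ne j}x_l^2$.

*Step 1: the ratio $q/g$ is confined.* Suppose $q>g/2$. Since $r\ge2$, (16) and (17a) give

$$d_j\ge\frac{7g/8+3q/4}{\sqrt3}-O(1)\ge0.72\,g-O(1),$$

while $d_f\le0.68\,g$. By (12a), every late error in this regime falls on the filler. It lowers $q-g/2$ by at least 1. A single error raises this quantity by at most $2rh$, so eventually $q\le g/2+2rh$.

Suppose instead $q<g/10$. Then $x_*\le0.3\,g/r+O(1)$. By (17b), $d_j^2\le(0.5+0.01+0.09)g^2+O(g)$, while $d_f^2\ge0.72\,g^2$. Every late error in this regime falls on a pair, and raises $q-g/10$ by more than 1. A single error lowers this quantity by at most $1.2$, so eventually $q\ge g/10-2$. As $q\le2rhM+O(1)$, it follows that $M=\Theta(m)$.

*Step 2: the heaviest constraint is demoted.* By Step 1 and (16), $x_*\le g/4+O(1)$. Put $t=(g-x_j)/2\ge3g/8-O(1)$. For large $m$, we have $t\ge x_*$ and $2rh\,t\ge q$. The point used for (17b) is then the point $v$ of (15b), so (17b) is an equality. Consequently:

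(18) $d_j^2-d_l^2=(x_l-x_j)\big(g+\tfrac12(x_j+x_l)\big).$

If $x_l>x_j$, this difference is at least $\delta m$. By (12a), every late error on a pair thus demotes a constraint of weight $x_*$. Each error on a pair raises $\sum_jx_j$ by at least 2. So $x_*\to\infty$, and these demotions are eventually never truncated.

*Step 3: the payoffs.* Let $\bar x_i$ be the mean of the weights of $X_i$ and $X_i'$, and let $D_i$ be their absolute difference. A late error on pair $i$ adds $B_{ki}$ to $\bar x_k$ for every $k$, including $k=i$. It replaces $D_i$ with $|D_i-2B_{ii}-2|$ and leaves the other differences unchanged. Errors on the filler change none of these quantities.

The differences are therefore bounded, and $\bar x_k=\Pi_k+O(1)$. This proves (b), and (c) follows from Step 2. Finally, $g$, $q$ and all the $\Pi_k$ are $\Theta(m)$, which completes (a). ∎

### A.6 Proof of Theorem 4 for the set (7)

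The following lemma is a version of the known cycling of rock-paper-scissors which tolerates imprecise moves. Indices are taken modulo 3.

**Lemma 2** *Let $U_1,U_2,U_3$ evolve in steps numbered by $M$. At each step some $i$ is played, $U_{i+1}$ increases by 1, $U_{i-1}$ decreases by 2, and $U_i$ is unchanged. Assume that for all large $M$, just before the step:*

(19) a. *the index $i$ which is played satisfies $U_i\ge\max_kU_k-M/20$;*

&emsp;&ensp; b. $\max_kU_k\ge-M/20$.

*Then, for each $i$, $U_{i-1}\le\min(U_i,U_{i+1})-M/2$ for infinitely many $M$.*

*Proof.* Every index is played infinitely often. Indeed, suppose $i+1$ ceases to be played. Then $U_{i-1}-U_i$ falls by at least 1 at each step, so by (19a) the index $i-1$ ceases to be played too. After that, $U_{i+1}-U_i$ rises by 1 at each step while only $i$ is played, contrary to (19a).

Hence there are infinitely many $M$ at which a play of $i$ is followed by $\nu\ge0$ plays of $i-1$ and then by a play of $i+1$. Let $\Delta=U_{i+1}-U_i$ just before step $M$. Applying (19a) to the play of $i+1$ gives

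$$\Delta+1-3\nu\ge-(M+1+\nu)/20,$$

so $\Delta\ge-M/20-2$. By (19), $U_i\ge-2M/20$, and thus $U_{i+1}\ge-3M/20-2$. The three values sum to $-M+O(1)$, so $U_{i-1}\le-15M/20+O(1)$. ∎

The set (7) is $A_B$ with $B_{ii}=3$, $B_{i+1,i}=4$ and $B_{i-1,i}=1$. Let $U_i=\bar x_i-3M$, and regard each late error on pair $i$ as a play of $i$. The values evolve as in Lemma 2, and (19a) follows from Theorem 3.

For (19b), let $\phi=\sum_iD_i/2$, which is bounded. Before a late error on pair $i$, we have $x_*=\bar x_i+D_i/2$. The error adds 3 to $\bar x_i$ and changes no difference other than $D_i$. So $x_*-\phi$ rises by at least 3. Hence $x_*\ge3M-O(1)$, and $\max_kU_k\ge-O(1)$.

By Lemma 2, $U_1-U_2$ is infinitely often at least $M/2$ and infinitely often at most $-M/2$. Now $\langle\theta_m,c\rangle=U_1-U_2+O(1)$, while $M=\Theta(m)$ and $\|\theta_m\|=O(m)$. This proves (9).

By (3b), the tails of $\|\tilde\theta-\theta\|$ are bounded uniformly in $\theta$. The probability of satisfying $c$ therefore tends to 1 along the first subsequence and to 0 along the second. ∎

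### A.7 Proof of Theorem 4 for binary constraints

Let $L=10^5$. The constraints are $G$, $O$, $P_1,\dots,P_{L^2}$, and eighteen further constraints $j$, divided into three *blocks* of six. The filler is $e_G-e_O$. For each $j$ in block $i$, there is a *block EWC* with:

- entry $-1$ on $O$ and on $j$;
- entry $+1$ on $G$, on every $P_k$, on the other five members of block $i$, and on all of block $i+1$;
- entry $0$ on block $i-1$.

These nineteen EWCs satisfy (1). In the test EWC, $X_1$ is taken from block 1 and $X_2$ from block 2.

The weight of $O$ is eventually constant. So $g=\theta_G-\theta_O$ eventually rises by 1 at each error, $g=m+O(1)$, and $d_f=g/\sqrt2$. Let $M$ count the errors on block EWCs. Each $P_k$ has weight $M+O(1)$, and each $x_j$ is at most $M+O(1)$.

Let $Q_i$ be the sum of the squared weights in block $i$, and let $j$ be in block $i$. Applying (15a) with $b=e_G-e_O-e_j+L^{-1}\sum_ke_{P_k}$ gives (20a). For (20b), assume $x_j\le g$ and put $t=(g-x_j)/3$. Lower $G$ by $t$, raise $O$ and $j$ by $t$, and set the other winner-preferring weights to zero.

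(20) a. $d_j\ge\tfrac12\big(m+(L-1)M\big)-O(1)$;

&emsp;&ensp; b. $d_j^2\le\tfrac13(g-x_j)^2+\sum_k\theta_{P_k}^2+Q_i+Q_{i+1}-x_j^2$.

If $M>m/L$, then (20a) gives $d_j\ge0.9\,m-O(1)$, so late errors fall on the filler. If $M<m/(4L)$, then (20b) gives $d_j^2\le(\tfrac13+\tfrac18)m^2+O(m)$, so late errors fall on the blocks. As in Step 1 above, eventually

(21) $m/(4L)-1\le M\le m/L+1.$

All the weights set to zero for (20b) are then smaller than $t$. By (15b), the inequality is thus an equality. It can be rewritten as $d_j^2=H-\tfrac23gS_j$, where $H$ does not depend on $j$ and

(22) $S_j=x_j+R_j,\qquad R_j=\big(x_j^2+\tfrac32Q_{i-1}\big)/g.$

For large $m$, all $x_j\le2M$ and $M\le2g/L$. Hence $0\le R_j\le80M/L\le160g/L^2$.

By (12a), a late block error demotes a constraint $j$ with $S_j\ge S_*-o(1)$, where $S_*=\max_lS_l$. Within a block, $S_j$ increases with $x_j$ with slope at least 1. So $j$ is a heaviest member of its block. Moreover, $x_j\ge x_*-80M/L-1$. Each block error raises the total weight of the blocks by at least 10, so $x_*\ge10M/18$. These demotions are therefore eventually never truncated.

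A late error on block $i$ lowers a heaviest member by 2 relative to the other members. It leaves the differences within the other blocks unchanged. The spread within each block thus remains bounded.

Let $\bar x_i$ be the mean weight of block $i$. An error on block $i$ adds $2/3$ to $\bar x_i$, adds 1 to $\bar x_{i+1}$, and leaves $\bar x_{i-1}$ unchanged. So $U_i=3\bar x_i-2M$ evolves as in Lemma 2. The block which is played satisfies $U_i\ge\max_kU_k-240M/L-O(1)$, which gives (19a).

It remains to check (19b). Let $\phi$ be the sum, over the three blocks, of the largest weight minus the mean weight. It is bounded. There are two kinds of late error.

- An error on the filler lowers each $R_j$, and hence $S_*$, by at most $\max_jR_j/g\le160/L^2$.
- An error on block $i$ changes the largest weight of that block by $2/3$ plus the change in $\phi$. That weight falls by at most 1, and $Q_{i-1}$ is unchanged. The term $R_j$ of the heaviest member thus falls by at most $4M/g+160/L^2\le8/L+160/L^2$. So $S_*-\phi$ rises by at least $2/3-8/L-160/L^2-o(1)$.

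Summing over the errors and using (21),

$$S_*\ge\tfrac23M-8M/L-160m/L^2-o(m)\ge\tfrac23M-648M/L-o(M).$$

Since $\max_k\bar x_k\ge S_*-80M/L-O(1)$, we obtain $\max_kU_k\ge-2184M/L-o(M)$. This gives (19b).

Lemma 2 thus applies. Since $\langle\theta_m,c\rangle=(U_1-U_2)/3+O(1)$ and $M=\Theta(m)$, the proof ends as in Appendix A.6. ∎
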